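\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Cd}{\hat C_{\mathrm{dual}}}
\newcommand{\Cr}{\hat C_{\mathrm{rand}}}
\allowdisplaybreaks

\title{Conditional Guarantees on a Single Calibration Set:\\ A Sharp Rate and a Dimension-Free Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coverage of conditional conformal prediction given the one calibration set that its user has. The method of Gibbs, Cherian and Cand\`es covers exactly under every covariate shift in a $d$-dimensional linear class, but only on average over calibration sets. Simulations have suggested that its realized coverage also concentrates when $d$ is comparable to the sample size $n$. We show that this is false in general. The worst-case error is of order $n^{-1/2}+d/n$, with matching upper and lower bounds. In particular, when $d$ is proportional to $n$, even the marginal coverage can fall short by a constant with constant probability. We then remove the dimension altogether. Run on a random half of the calibration set, the method remains exact, and its realized coverage on a group of expected size $n_G$ has variance at most $\alpha(1-\alpha)/n_G$, for every distribution and any number of overlapping groups. Finally, we prove that the unmodified method does concentrate in the proportional regime under a Gaussian linear model.
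\end{abstract}

\section{Introduction}

Suppose that we hold a calibration set $D=\{(X_i,Y_i)\}_{i=1}^n$, sampled i.i.d.\ from an unknown distribution $P$, and that we will use it to build prediction sets $\hat C(X)$ for a long stream of test points. A promise that $\PP(Y\in\hat C(X))=1-\alpha$ hides two averages. One is over the test covariate, and it can conceal poor coverage on a subpopulation. The other is over $D$, and it can conceal poor coverage on every prediction that we will ever make.

The first average cannot be removed entirely \citep{Vovk2012,Barber2021}. \citet{GCC} showed how to remove a chosen part of it. Given a linear class $\F$ of dimension $d$, their \emph{conditional calibration} method covers with probability exactly $1-\alpha$ under every covariate shift whose likelihood ratio lies in $\F$. This includes coverage on each of $d$ overlapping groups, and it holds for every $d$ and $n$.

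This article is about the second average. \citet[Section 2.3]{GCC} prove no guarantee conditional on $D$, but they report that the realized coverage stays close to $1-\alpha$ at values of $d/n$ where ordinary quantile regression visibly undercovers. Much depends on whether this is a general fact. The advantage of exactness is greatest when $d/n$ is not small, and there the known distribution-free bounds, of order $\sqrt{d/n}$ or larger \citep{Jung2023,Areces2024,Duchi2025,Bairaktari2025}, do not give concentration. If realized coverage fluctuates by as much as the bias that was removed, then exactness on average does little for an individual user.

\subsection{Preview of contributions}

For a group $G$ whose indicator belongs to $\F$, write $n_G=n\PP(X\in G)$, and let $M_G=\PP(Y\notin\hat C(X)\mid X\in G,D)$ be the realized miscoverage.

\subsubsection{The worst-case error}

For every distribution with continuous scores, conditional calibration satisfies
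\[
\E|M_G-\alpha|\le\sqrt{\frac{\alpha(1-\alpha)}{n_G}}+\frac{4d}{n_G}.
\]
Since the randomized method is unbiased, one might expect the second term to be an artifact of the proof. Our main result is that it is not. For every $d\le n$ we construct a problem in which the expected shortfall in marginal coverage is of order $n^{-1/2}+d/n$. Ordinary quantile regression has a coverage bias of order $d/n$ \citep{Bai2021}. In the worst case, conditional calibration replaces that bias with a fluctuation of the same order.

\subsubsection{Guarantees that do not depend on the dimension}

The failure has a simple repair: for each test point, run the method on a random subsample of $m$ calibration points. Exactness is preserved, and for $m\le(n-1)/2$,
\[
\E[M_G]=\alpha,\qquad \mathrm{Var}(M_G)\le\frac{\alpha(1-\alpha)}{n_G}.
\]
To first order, this is the variance of split conformal prediction run on group $G$ alone with all of its data. For any $m<n$ we also obtain an exponential tail bound with $n-m$ in place of $n$. Neither statement involves $d$ or any condition on $P$. Lastly, we show that in the Gaussian linear model no repair is needed, which accounts for the good behavior seen in simulations of that model.

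\subsection{Outline}

Section~\ref{sec:rate} establishes the worst-case rate and compares it with earlier results. Section~\ref{sec:free} treats subsampling, infinite dimensional classes and Gaussian features. Section~\ref{sec:choice} discusses the choice of subsample size and what remains open. Complete proofs are in the Appendix.

\medskip\noindent\textbf{Notation}: Throughout, $\alpha\in(0,1/2]$ and the conformity score $S(x,y)$ is fixed. We write $S_i=S(X_i,Y_i)$ and identify a data point with $Z_i=(X_i,S_i)$. A \emph{shift} is a function $f\in\F$ with $0\le f\le1$ and $\E f(X)>0$. We set
\[
n_f=n\,\E f(X),\qquad M_f=\frac{\E[f(X_{n+1})\ind{Y_{n+1}\notin\hat C(X_{n+1})}\mid D]}{\E f(X)}.
\]
Thus $M_f$ is the realized miscoverage when the test covariates are tilted by $f$, and $M_1$ is the realized marginal miscoverage. Any randomization is drawn afresh for each test point and is averaged over in $M_f$.

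\section{Coverage given the calibration set}\label{sec:rate}

\subsection{Warm-up: split conformal prediction}

We first recall the method in its dual form. Let $\F=\{\Phi(\cdot)^\top\beta:\beta\in\R^d\}$. For a finite collection $A$ of data points, let $\eta^A$ solve
\begin{equation}\label{eq:lp}
\underset{\eta}{\text{maximize}}\ \sum_{i\in A}\eta_iS_i\qquad\text{subject to}\qquad\sum_{i\in A}\eta_i\Phi(X_i)=0,\quad-\alpha\le\eta_i\le1-\alpha,
\end{equation}
with any ties resolved symmetrically. Write $\eta(z;D)$ for the coordinate of $z$ in the solution for $D\cup\{z\}$. With $z=(x,S(x,y))$ and an independent $U\sim\mathrm{Unif}[-\alpha,1-\alpha]$, the two prediction sets of \citet{GCC} are
\[
\Cd(x)=\{y:\eta(z;D)<1-\alpha\},\qquad\Cr(x)=\{y:\eta(z;D)<U\}.
\]
Let $\mu(z;D)$ be the probability that $z$ is miscovered. It equals $\eta(z;D)+\alpha$ for $\Cr$ and is at most this for $\Cd$. The constraint in \eqref{eq:lp} therefore gives, for every shift $f$ and every collection $A$,
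\begin{equation}\label{eq:balance}
\sum_{i\in A}f(X_i)\,\mu(Z_i;A\setminus\{i\})\le\alpha\sum_{i\in A}f(X_i),
\end{equation}
with equality for $\Cr$. By exchangeability, $\E M_f\le\alpha$, again with equality for $\Cr$.

When $\Phi\equiv1$, this is split conformal prediction. If the scores are continuous and $(n+1)\alpha$ is an integer, then $M_1$ has a Beta distribution with mean $\alpha$ and variance $\alpha(1-\alpha)/(n+2)$ \citep{Vovk2012}. We take this as our benchmark.

\subsection{Finite dimensional classes}

For general $\Phi$, the distribution of $M_f$ depends on $P$. Our first result bounds how far it can depart from the benchmark.

\begin{theorem}\label{thm:upper}
Assume that the distribution of $S\mid X$ is continuous, and let $f$ be a shift. Both $\Cr$ and $\Cd$ satisfy
\begin{equation}\label{eq:upper1}
\E|M_f-\alpha|\le\sqrt{\frac{\alpha(1-\alpha)}{n_f}}+\frac{4d}{n_f}.
\end{equation}
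Moreover, there is a universal constant $C$ such that, with probability at least $1-\delta$, the set $\Cd$ satisfies
\begin{equation}\label{eq:upper2}
M_f\le\alpha+\frac{d}{n_f}+C\left(\sqrt{\frac{\log(7n/\delta)}{n_f}}+\frac{\log(7n/\delta)}{n_f}\right).
\end{equation}
\end{theorem}

A union bound makes \eqref{eq:upper2} simultaneous over $d$ groups, with $\delta/d$ in place of $\delta$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
At most $d$ coordinates of $\eta^A$ lie strictly between $-\alpha$ and $1-\alpha$. At a cost of order $d/n$, we may therefore replace each dual variable by its sign. The signs obey a rigid rule: if several points are added or removed together, at least one of them keeps its leave-one-out sign. For two test points, this cancels the only difficult term in the variance. For many test points, it shows that the gap between training and test errors is a difference of two sums of fair coins.
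\end{proof}

\subsection{The dimension term cannot be removed}

The preceding argument discards the fractional dual variables, which are what make $\Cr$ exact. We now show that they can also be coordinated so as to make it unreliable.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $n_0$, depending only on $\alpha$, with the following property. For all $n\ge n_0$ and $1\le d\le n$, there exist a class $\F$ of dimension at most $d$ containing the constants, and a distribution with $S\mid X$ continuous, for which $\Cr$ satisfies
\[
\E(M_1-\alpha)_+\ge c\left(\frac1{\sqrt n}+\frac dn\right).
\]
If $\alpha\le1/100$, the same conclusion holds for the conservative set $\Cd$.
\end{theorem}

Since $M_1\le1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} have the following consequence.

\begin{corollary}
Let $d=d_n\le n$. The realized marginal coverage of $\Cr$ converges in probability to $1-\alpha$, uniformly over classes containing the constants and distributions with continuous scores, if and only if $d/n\to0$. If $d\ge\gamma n$ and $n\ge n_0$, there are problems with $\PP(M_1\ge\alpha+c\gamma/2)\ge c\gamma/2$.
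\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
We place the scores on separated scales, so that \eqref{eq:lp} solves two problems in order of priority. The first involves many small cells of points. Its solution fixes a statistic $T$ of the sample, but leaves certain dual variables free to move within an interval. A point can be essential to the value of $T$ even though its own dual variable is free. The second problem pushes all the free variables up or down according to the parity of $\lfloor T\rfloor$.

Suppose that the calibration set has the parity that pushes them down. A fraction of order $d/n$ of the test points change $T$ by one when they are added. Each of these reverses the parity and is itself pushed up, toward miscoverage. Every individual fit satisfies \eqref{eq:balance}, yet the errors on different test points all have the same sign.
\end{proof}

\subsection{Related work}

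Calibration-conditional bounds for quantile regression on conformity scores begin with \citet{Jung2023}. They were improved to order $\sqrt{d/n}$, up to logarithms, by \citet{Areces2024}, \citet{Duchi2025} and \citet{Bairaktari2025}. \citet{Areces2024} also show that $\sqrt{d/n}$ is unavoidable for the largest error over a class of weightings of VC dimension $d$. There is no conflict with our results, which concern one shift at a time or a moderate number of them.

\citet{Bian2023} proved that full conformal prediction has no assumption-free guarantee given the training data. The idea of coordinating errors through a modular sum is theirs. They are free to design an arbitrary symmetric regression algorithm that computes the sum. In Theorem~\ref{thm:lower} the algorithm is fixed and convex, and only the features and the distribution can be chosen. Positive results for full conformal prediction assume stability \citep{Liang2025} or concern $L_2$-regularized regression in the proportional regime \citep{GC2025}. The latter paper treats quantile regression through conjectures and simulations.

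The link between the sign of a dual variable and leave-one-out coverage is due to \citet{GCC2}. The combinatorial property that we extract from it is the defining property of a unique sink orientation \citep{Szabo2001}. Such orientations are known to arise from linear complementarity problems and strictly convex quadratic programs \citep{Stickney1978,Gartner2006}. Our second-moment expansion is of the kind introduced by \citet{Rogers1978}.

\section{Removing the dependence on the dimension}\label{sec:free}

\subsection{Subsampled calibration}

Fix $1\le m<n$. For each test point, draw a subset $B\subset D$ of size $m$ uniformly at random, and compute $\Cr$ or $\Cd$ from $B$. We call this \emph{subsampled calibration}. Each resulting set is distributed exactly as the original one at sample size $m$, so its length requires no new analysis.

\begin{theorem}\label{thm:sub}
For every distribution $P$, every dimension $d$ and every shift $f$, subsampled calibration has the following properties.
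\begin{enumerate}
\item The randomized set satisfies $\E M_f=\alpha$. If $m\le(n-1)/2$, then also
\[
\mathrm{Var}(M_f)\le\frac{\alpha(1-\alpha)}{n_f}.
\]
\item For any $m<n$, each of the two sets satisfies, with probability at least $1-\delta$,
\[
M_f\le\alpha+5\sqrt{\alpha x}+4x,\qquad\text{where}\quad x=\frac{\log(2/\delta)}{(n-m)\E f(X)}.
\]
\end{enumerate}
\end{theorem}

The second part rests on the observation that \eqref{eq:balance} bounds the cross-validated error on every data set. We combine this with the convexity argument of \citet{Blum1999}, which compares cross-validation with a single hold-out set. Averaging over subsamples was used to turn leave-one-out bounds into high-probability bounds by \citet{AdenAli2023}. Comparison with a hold-out set would give a variance of order $1/(n-m)$. To obtain the constant in the first part, we instead apply \eqref{eq:balance} to each level of the Hoeffding decomposition.

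The proof uses only \eqref{eq:balance}, with equality for the first part. Taking $f=1$, the theorem therefore applies to every full conformal method, with randomized tie-breaking for the first part. This includes the methods constructed by \citet{Bian2023}.

\subsection{Extension to infinite dimensional classes}

For infinite dimensional $\F$, \citet{GCC} add a penalty to the quantile regression. The sum $\sum_{i\in A}\eta_i^Af(X_i)$ then no longer vanishes. For kernel classes, they estimate the resulting coverage error, averaged over $D$, under moment and strong convexity conditions. After subsampling, the error given $D$ can be estimated without such conditions.

\begin{proposition}\label{prop:inf}
Let $\eta^A\in[-\alpha,1-\alpha]^A$ be the dual solution of any symmetrically fitted penalized quantile regression, and let $f$ be any bounded function. Let $\hat\Lambda_f$ be the average of $(m+1)^{-1}\sum_{i\in A}\eta^A_if(X_i)$ over all $A\subseteq D$ of size $m+1$. With probability at least $1-\delta$, the subsampled randomized set satisfies
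\[
\Big|\E\big[f(X_{n+1})(\ind{Y_{n+1}\notin\hat C(X_{n+1})}-\alpha)\mid D\big]-\hat\Lambda_f\Big|\le\|f\|_\infty\sqrt{\frac{2\log(2/\delta)}{n-m}}.
\]
\end{proposition}

\subsection{Specialization to Gaussian features}

We now return to the unmodified method and ask why the failure in Theorem~\ref{thm:lower} has not appeared in simulations.

\begin{theorem}\label{thm:gauss}
Let $X\in\R^p$ be a nondegenerate Gaussian vector, let $\Phi(X)=(1,X)$, and let $S=X^\top\beta+e$. Assume that $e$ is independent of $X$ and has a bounded density and a finite fourth moment. If $\gamma n\le p\le(1-\gamma)n$ for some $\gamma>0$, then $\Cr$ satisfies
\[
\E(M_1-\alpha)^2\le C\left(\frac{\log n}{n}\right)^{1/4},
\]
where $C$ depends only on $\alpha$, $\gamma$ and the distribution of $e$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives concentration uniformly over $p\le(1-\gamma)n$. As in \citet{GCC2}, who analyze three other corrections of quantile regression, the main tool is Gaussian comparison. We use it to show that all nearly optimal solutions of \eqref{eq:lp} have nearly the same norm. Since they form a convex set, they must be close to each other. A single test point therefore cannot move many dual variables at once.

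\section{Choosing the subsample size}\label{sec:choice}

When $d$ is small compared with $\sqrt{\alpha n_f}$, Theorem~\ref{thm:upper} shows that the original method already has errors of the benchmark size. For larger $d$, any $m=(1-\epsilon)n$ gives root-$n$ reliability, and its only statistical cost is to raise the aspect ratio from $d/n$ to $d/m$. The subsample must be redrawn across test points. Reusing a single one merely runs the original method on less data.

Several questions remain. The example in Theorem~\ref{thm:lower} uses real-valued features and scores with very large densities. We have not shown that it can be realized with group indicators, and we do not know whether a bounded density alone rules it out. We have not proved an exponential tail bound for the unmodified randomized set, and we do not expect the exponent in Theorem~\ref{thm:gauss} to be sharp.

\appendix
\section{Appendix}

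\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:sign}
Assume that $S\mid X$ is continuous. There is a function $s(z;A)\in\{0,1\}$, symmetric in $A$, such that the following holds almost surely for i.i.d.\ points $Z_1,\dots,Z_N$. Write $s_i^A=s(Z_i;\{Z_j\}_{j\in A\setminus\{i\}})$ for $A\subseteq[N]$ and $i\in[N]$.
\begin{enumerate}
\item For all but at most $d$ indices $i\in A$, we have $\eta^A_i\in\{-\alpha,1-\alpha\}$ and $s_i^A=\eta_i^A+\alpha$.
\item For any $A\ne B$, there is an $i\in A\triangle B$ with $s_i^A=s_i^B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the covariates, each feasible polytope has finitely many vertices, and almost surely no two have the same objective value. Hence $\eta^A$ is unique and is a vertex. At a vertex, the vectors $\Phi(X_i)$ with $-\alpha<\eta_i^A<1-\alpha$ are linearly independent, so there are at most $d$ of them.

For $\epsilon>0$, let $x^A=x^A(\epsilon)$ maximize the strictly concave function
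\[
Q(x)=\sum_ix_iS_i-\frac1{2\epsilon}\Big\|\sum_ix_i\Phi(X_i)\Big\|^2-\frac\epsilon2\|x\|^2
\]
over vectors $x\in[-\alpha,1-\alpha]^N$ supported on $A$. Comparison with $Q(\eta^A)$ shows that every limit point of $x^A$ as $\epsilon\downarrow0$ is feasible and optimal for \eqref{eq:lp}. Thus $x^A\to\eta^A$. The set of $\epsilon$ for which $x_i^{A\cup\{i\}}>0$ is semialgebraic, hence a finite union of intervals. We may therefore define
\[
s_i^A=\lim_{\epsilon\downarrow0}\ind{x_i^{A\cup\{i\}}>0}.
\]
This depends only on $Z_i$ and, symmetrically, on the other points of $A$. The first claim follows.

For the second claim, fix $\epsilon$ so small that all these indicators have reached their limits, and put $r^A=\nabla Q(x^A)$. For $i\in A$, optimality gives $x_i^A=1-\alpha$ if $r_i^A>0$, and $x_i^A=-\alpha$ if $r_i^A<0$. Consequently $(r_i^A-r_i^B)(x_i^A-x_i^B)\ge0$ for $i\in A\cap B$. Strict concavity then yields
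\begin{equation}\label{eq:mono}
\sum_{i\in A\triangle B}(r_i^A-r_i^B)(x_i^A-x_i^B)<0\qquad\text{whenever }x^A\ne x^B.
\end{equation}
Apply this first with $i\notin B$ and $A=B\cup\{i\}$. If $x_i^A>0$, then $r_i^B>r_i^A\ge0$. If $x_i^A<0$, then $r_i^B<r_i^A\le0$. If $x_i^A=0$, then $x^A=x^B$ and $r_i^B=0$. Hence $s_i^B=\ind{r_i^B>0}$ for every $i\notin B$.

Now let $A\ne B$ be arbitrary, and suppose that $s_i^A\ne s_i^B$ throughout $A\triangle B$. For $i\in A\setminus B$, either $x_i^A>0$ and $r_i^A\ge0\ge r_i^B$, or $x_i^A\le0$ and $r_i^A\le0<r_i^B$. In both cases the $i$-th term of \eqref{eq:mono} is nonnegative, and the same holds on $B\setminus A$. So $x^A=x^B$. But then, for $i\in A\triangle B$, we have $x_i^A=x_i^B=0$ and $r_i^A=r_i^B=0$. This gives $s_i^A=s_i^B=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:second}
Let $h(z;A)$ be bounded and symmetric in $A$. Let $D_t$ consist of $t$ i.i.d.\ points, and let $Z,Z'$ be two further independent points. Define
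\[
R_t=\E[h(Z;D_t)\mid D_t],\qquad\Lambda_t=\frac1t\sum_{i=1}^th(Z_i;D_t\setminus\{Z_i\}),
\]
and set $a=h(Z;D_t)$, $b=h(Z;D_t\cup\{Z'\})$, $a'=h(Z';D_t)$ and $b'=h(Z';D_t\cup\{Z\})$. Then
\[
\E R_t^2\le\E[(a-b)(a'-b')]+2\E[\Lambda_{t+1}R_{t+1}]+\frac{\E b^2}{t+1}.
\]
\end{lemma}

\begin{proof}
We have $\E R_t^2=\E[aa']$ and $aa'=(a-b)(a'-b')+ab'+a'b-bb'$. Integrating out $Z'$ and then symmetrizing over $D_t\cup\{Z\}$ gives $\E[ab']=\E[\Lambda_{t+1}R_{t+1}]$. The same holds for $a'b$. Finally, exchangeability gives $0\le(t+2)\E\Lambda_{t+2}^2=\E b^2+(t+1)\E[bb']$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $p=\E f(X)$ and $\kappa=d/n$. Apply Lemma~\ref{lem:second} with $h(z;A)=f(x)(s(z;A)-\alpha)$ and any $t\ge n$. The second part of Lemma~\ref{lem:sign}, applied to $D_t$ and $D_t\cup\{Z,Z'\}$, gives $(a-b)(a'-b')=0$. The first part and the constraint in \eqref{eq:lp} give $|\Lambda_t|\le\kappa$. Since $f^2\le f$ and $(s-\alpha)^2=\alpha(1-\alpha)+(1-2\alpha)(s-\alpha)$, we also have $\E b^2\le\alpha(1-\alpha)p+\kappa$. Thus $\rho=\sup_{t\ge n}(\E R_t^2)^{1/2}$, which is at most one, satisfies
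\[
\rho^2\le2\kappa\rho+\frac{\alpha(1-\alpha)p+\kappa}{n}.
\]
As $\sqrt{\kappa/n}\le\kappa$, it follows that $\rho\le3\kappa+\sqrt{\alpha(1-\alpha)p/n}$. For either prediction set, $\mu(Z;D)=s(Z;D)$ outside an event of probability at most $\kappa$, by Lemma~\ref{lem:sign} and exchangeability. Hence $p\,\E|M_f-\alpha|\le\rho+\kappa$, which is \eqref{eq:upper1}.

For \eqref{eq:upper2}, take $2n$ i.i.d.\ points and an independent uniformly random subset $A\subseteq[2n]$. Define $\xi_i=s_i^A$ for $i\notin A$ and $\xi_i=1-s_i^A$ for $i\in A$. By the second part of Lemma~\ref{lem:sign}, the map $A\mapsto\xi$ is injective, hence a bijection onto $\{0,1\}^{2n}$. So, given the points, the $\xi_i$ are independent fair coins. With $f_i=f(X_i)$,
\[
\Gamma:=\sum_{i\notin A}f_is_i^A-\sum_{i\in A}f_is_i^A=\sum_if_i\big(\xi_i-\tfrac12\big)-\sum_if_i\big(\ind{i\in A}-\tfrac12\big).
\]
Let $\ell=\log(7n/\delta)$. Hoeffding's inequality, applied to each sum on the right, gives $\Gamma\le(2\ell\sum_if_i)^{1/2}$ except with probability $2e^{-\ell}$.

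Now condition on $|A|=n$, an event of probability at least $1/(2\sqrt n)$. The failure probability becomes at most $4\sqrt n\,e^{-\ell}$. The points in $A$ form a calibration set $D$, and the others form an independent test sample. Put $w=C(\sqrt{n_f\ell}+\ell)$. By Bernstein's inequality, except with probability $3e^{-\ell}$,
\[
\sum_{i\in A}f_i\le n_f+w,\qquad\sum_{i\notin A}f_i\le n_f+w,\qquad\sum_{i\notin A}f_is_i^A\ge n\E[f(X)s(Z;D)\mid D]-w.
\]
We also have $\sum_{i\in A}f_is_i^A\le\alpha\sum_{i\in A}f_i+d$, and $\mu\le s$ for $\Cd$. Combining these inequalities gives $n_fM_f\le\alpha n_f+d+C'w$. The total failure probability is at most $(4\sqrt n+3)e^{-\ell}\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

If $d\le\sqrt n$, take $\Phi\equiv1$ and uniform scores. For both sets, $M_1$ lies between uniform order statistics of rank $\alpha n+O(1)$, and the claim follows from their asymptotic normality. From now on $d>\sqrt n$ and $N=n+1$.

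\paragraph{Step 1: The construction.}
Let $\delta\in(0,1/4)$ be a small absolute constant, to be chosen at the end. Set
\[
J=2\lfloor c_0d\rfloor,\qquad L=\frac1\alpha\left(1+\sqrt{\frac{12J}{\alpha^2\delta}}\right),\qquad K=\frac L{\delta^3}.
\]
Since $KL=O(J)$, we can choose $c_0=c_0(\alpha,\delta)>0$ so that $J+3\le d$ and $3J+2KL\le\delta\alpha N/2$ for large $n$. Note that $J\to\infty$. There are three kinds of points.
\begin{itemize}
\item \emph{Cell points.} Each cell $c\in[J]$ has three types, each of probability $1/N$. We write $a_c,b_c,k_c$ for their counts among the $N$ points, and $u_c,v_c,w_c$ for the sums of their dual variables.
\item \emph{Clock points.} There are two types, $+$ and $-$, each of probability $KL/N$. A clock point carries an independent position $\zeta\sim\mathrm{Unif}[-\alpha L,(1-\alpha)L]$. We write $H_\pm$ for the sums of their dual variables.
\item \emph{Background points.} These have the remaining probability.
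\end{itemize}
We specify the $J+3$ features through the constraints that they impose in \eqref{eq:lp}:
\begin{gather}
u_c-v_c+\tfrac32w_c=0\qquad(c\in[J]),\label{eq:c1}\\
\frac{H_\pm}K=\frac2\alpha\sum_c(-1)^c(u_c-v_c)\pm\frac\delta N\sum_cu_c,\label{eq:c2}\\
\sum_i\eta_i=0.\label{eq:c3}
\end{gather}
Each is homogeneous and linear, and the coefficient of $\eta_i$ depends only on the type of point $i$. These coefficients define $\Phi$, and \eqref{eq:c3} is the intercept.

Fix a phase $\theta\in[0,2)$. The score is $S=S'+\epsilon S''+\epsilon^2\xi$, with an independent $\xi\sim\mathrm{Unif}[0,1]$. Here $S'=-1$ for the third type in each cell, and $S'=0$ otherwise. For a clock point of type $\pm$ with $j=\lfloor\zeta+\theta\rfloor$, we set $S''=-j\pm(-1)^j/4$, which is strictly decreasing in $j$. For all other points $S''=0$.

For fixed $N$ and $\theta$, only finitely many polytopes and pairs of vectors $(S',S'')$ can occur. Choose $\epsilon>0$ so small that the optimal vertex always maximizes $\sum\eta_iS_i'$ and, subject to that, $\sum\eta_iS_i''$. The bounds below hold for any such vertex and do not involve $\epsilon$. We will average them over $\theta\sim\mathrm{Unif}[0,2)$, and some value of $\theta$ then does at least as well as the average.

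\paragraph{Step 2: A typical sample.}
Define
\[
t_c=\min\{\tfrac32\alpha k_c,\ (1-\alpha)a_c+\alpha b_c\},\qquad T=\frac2\alpha\sum_c(-1)^ct_c,\qquad\sigma=(-1)^{\lfloor T+\theta\rfloor}.
\]
Let $F_\pm(t)=K^{-1}\sum_i(\ind{\zeta_i<t}-\alpha)$, where the sum runs over clock points of type $\pm$. Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(a)] $|T|\le\alpha L-1$;
\item[(b)] $T+\theta$ is at distance more than $2\delta$ from the integers;
\item[(c)] $|F_\pm(t)-t|\le\delta$ for both signs and all $t\in[-\alpha L,(1-\alpha)L]$;
\item[(d)] at most $\alpha N/2$ points are not background points.
\end{enumerate}
By symmetry $\E T=0$. Deleting a cell point changes $T$ by at most $2/\alpha$, and deleting any other point leaves it unchanged. The Efron--Stein inequality gives $\mathrm{Var}(T)\le12J/\alpha^2$, so (a) fails with probability at most $\delta$. Condition (b) fails with probability $4\delta$. Condition (d) fails with probability at most $\delta$, by Markov's inequality.

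For (c), let $\nu(t)$ count the clock points of one type with $\zeta<t$, and write $\E\nu(t)=Nq(t)=K(t+\alpha L)$. The process $(\nu-Nq)/(1-q)$ is a martingale whose final variance is at most $2KL$. By Doob's inequality, $\sup|\nu-Nq|\le K\delta/2$ except with probability $8L/(K\delta^2)=8\delta$. This implies (c) for that type. Altogether $\PP(\mathcal E^c)\le22\delta$. If $N_{\rm cell}$ is the number of cell points, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bad}
\E[N_{\rm cell}\mathbf 1_{\mathcal E^c}]\le C\sqrt\delta\,J
\end{equation}
for an absolute constant $C$.

\paragraph{Step 3: Solving the linear program on $\mathcal E$.}
By \eqref{eq:c1}, the first objective equals $\frac23\sum_c(u_c-v_c)$. Under \eqref{eq:c1} and the box constraints, the largest value of $u_c-v_c$ is $t_c$. It is attained exactly when $v_c=u_c-t_c$, $w_c=-\frac23t_c$, and $u_c$ lies between
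\[
u_c^-=\max\{-\alpha a_c,\ t_c-\alpha b_c\}\quad\text{and}\quad u_c^+=\min\{(1-\alpha)a_c,\ t_c+(1-\alpha)b_c\}.
\]
Every such choice extends to a feasible solution. Indeed, with $y=(\delta/N)\sum_cu_c\in[-\delta,\delta]$, constraint \eqref{eq:c2} reads $H_\pm/K=T\pm y$, which is attainable by (a) and (c). By (d), the background points can then enforce \eqref{eq:c3}, whatever the other dual variables are. These choices therefore describe all maximizers of the first objective.

For the second objective, put $j=\lfloor T+\theta\rfloor$. By (a), (b) and (c), both $T+y$ and $T-y$ lie between $F_\pm(j-\theta)$ and $F_\pm(j+1-\theta)$. Given $H_\pm$, it is therefore optimal to assign $1-\alpha$ to clock points with $\zeta<j-\theta$ and $-\alpha$ to those with $\zeta\ge j+1-\theta$. The remainder goes to the points with $S''=-j\pm(-1)^j/4$. The second objective is thus an affine function of $y$ with slope $K(-1)^j/2$. We conclude that, on $\mathcal E$,
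\begin{equation}\label{eq:solution}
u_c=u_c^+\text{ for all }c\text{ if }\sigma=1,\qquad u_c=u_c^-\text{ for all }c\text{ if }\sigma=-1.
\end{equation}

Call a cell \emph{simple} if $a_c=b_c=k_c=1$. The probability of this tends to $e^{-3}$, so it is at least $0.049$ for large $n$. A simple cell has $t_c=3\alpha/2$, $u_c^-=\alpha/2$ and $u_c^+=1-\alpha$. Deleting its point of the first type lowers $t_c$ to $\alpha$. This changes $T$ by exactly one and reverses $\sigma$.

\paragraph{Step 4: The randomized set.}
Let $\sigma_i$ be the value of $\sigma$ after deleting point $i$, so that $\sigma_N$ is a function of $D$. For each $\theta$, exchangeability and \eqref{eq:c3} give
\[
N\,\E(M_1-\alpha)_+\ge N\,\E[(M_1-\alpha)\ind{\sigma_N=-1}]=\E\sum_i\eta_i\ind{\sigma_i=-1}=\frac12\E\sum_i\eta_i(\sigma-\sigma_i).
\]
Only cell points contribute to the last sum, and $\sigma_i$ takes a common value $\sigma_\tau$ on each type $\tau$. By \eqref{eq:solution}, on $\mathcal E$ the dual variables of type $\tau$ add up to $\bar x_\tau+\sigma\rho_\tau$. Here $\bar x_\tau$ and $\rho_\tau\ge0$ are the midpoint and half-length of the interval of possible sums, and they depend only on the cell counts. So, up to an error controlled by \eqref{eq:bad}, the right side equals
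\[
\frac12\E\sum_\tau\bar x_\tau(\sigma-\sigma_\tau)+\E\sum_\tau\rho_\tau\ind{\sigma_\tau\ne\sigma},
\]
where the sums run over the cell types present in the sample. Given the counts, $\sigma$ and $\sigma_\tau$ both average to zero over $\theta$, so the first sum averages to zero. All terms of the second are nonnegative, and each simple cell contributes at least $(1-3\alpha/2)/2\ge1/8$. Hence, for some $\theta$,
\[
N\,\E(M_1-\alpha)_+\ge J\big(0.049/8-2C\sqrt\delta\big).
\]
For small $\delta$, this is at least a constant multiple of $d$.

\paragraph{Step 5: The conservative set.}
Put $m_i=\eta_i+\alpha$. The same argument shows that $N\,\E(M_1-\alpha)_+$ is at least
\[
\E\sum_i\big(\ind{m_i=1,\sigma_i=-1}-m_i\ind{\sigma=-1}\big)+\alpha\,\E\sum_i\big(\ind{\sigma=-1}-\ind{\sigma_i=-1}\big).
\]
The second sum averages to zero over $\theta$. In the first, a point outside the cells contributes only if $0<m_i<1$. Such points have only three distinct feature vectors, so at a vertex at most three of them contribute, for a total of at least $-3$.

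Now consider the cell points on $\mathcal E$. If $\sigma=1$, all their terms are nonnegative and each simple cell contributes at least one. If $\sigma=-1$, then $u_c\le t_c\le\frac32\alpha k_c$ and $v_c,w_c\le0$. The $m_i$ in cell $c$ then add up to at most $\alpha(a_c+b_c+\frac52k_c)$, whose expectation is $4.5\alpha$. Given the counts, each value of $\sigma$ has probability $1/2$. Hence, for some $\theta$,
\[
N\,\E(M_1-\alpha)_+\ge\frac J2(0.049-4.5\alpha)-3-2C\sqrt\delta\,J.
\]
For $\alpha\le1/100$, small $\delta$ and large $n$, this too is at least a constant multiple of $d$. \qed

\subsection{Proofs for subsampled calibration}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $p=\E f(X)$. For the first part, put $h(z;B)=f(x)(\mu(z;B)-\alpha)$. Equality in \eqref{eq:balance} gives $\E h=0$, and so $\E M_f=\alpha$. For $\mu\in[0,1]$ we have $(\mu-\alpha)^2\le\alpha(1-\alpha)+(1-2\alpha)(\mu-\alpha)$. Together with $f^2\le f$, this gives $\E h^2\le\alpha(1-\alpha)p$.

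Write the Hoeffding decomposition of $h$ as
\[
h(z_0;z_1,\dots,z_m)=\sum_{I\subseteq[m]}\big(u_{|I|}(z_I)+w_{|I|}(z_0;z_I)\big),
\]
where each kernel has mean zero in each of its arguments. Then $u_0=0$ and $\sum_j\binom mj\|w_j\|_2^2\le\E h^2$. By \eqref{eq:balance}, the sum of $h$ over the $m+1$ choices of test point vanishes identically, and so does each of its Hoeffding components. For an index set $I$ of size $j\in[m]$, this says
\[
(m+1-j)\,u_j(z_I)+\sum_{i\in I}w_{j-1}(z_i;z_{I\setminus\{i\}})=0.
\]
By the triangle inequality, $\binom mj\|u_j\|_2\le\binom m{j-1}\|w_{j-1}\|_2$. Now $p(M_f-\alpha)$ is the $U$-statistic of order $m$ with kernel $B\mapsto\E_Zh(Z;B)$. Its variance \citep{Hoeffding1948} is
\[
\sum_{j=1}^m\frac{\binom mj^2}{\binom nj}\|u_j\|_2^2\le\sum_{j=1}^m\frac{\binom m{j-1}^2}{\binom nj}\|w_{j-1}\|_2^2\le\E h^2\cdot\max_{1\le j\le m}\frac{\binom m{j-1}}{\binom nj}.
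\]
For $m\le(n-1)/2$, the last ratio satisfies
\[
\frac{\binom m{j-1}}{\binom nj}=\frac jn\cdot\frac{\binom m{j-1}}{\binom{n-1}{j-1}}\le\frac jn\,2^{1-j}\le\frac1n.
\]
Dividing by $p^2$ proves the first part.

For the second part, let $k=n-m$, $\bar f=n^{-1}\sum_if(X_i)$ and $r(B)=\E[f(X)\mu(Z;B)\mid B]$. Given $B$, the $k$ remaining points are i.i.d. Any random variable $W\in[0,1]$ satisfies $\E e^{-\lambda W}\le\exp(-(1-e^{-\lambda})\E W)$ for $\lambda>0$. Therefore
\[
\E\exp\Big(k(1-e^{-\lambda})r(B)-\lambda\sum_{i\notin B}f(X_i)\mu(Z_i;B)\Big)\le1.
\]
Given $D$, the mean of $r(B)$ is $pM_f$. Choosing $B$ and then $i\notin B$ uniformly is the same as choosing an $(m+1)$-subset and then one of its elements. So by \eqref{eq:balance}, the sum in the exponent has conditional mean at most $k\alpha\bar f$. Jensen's inequality yields
\[
\E\exp\big(k(1-e^{-\lambda})pM_f-\lambda k\alpha\bar f\big)\le1.
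\]
By the Markov and Bernstein inequalities, with probability at least $1-\delta$,
\[
(1-e^{-\lambda})M_f\le\lambda\alpha\bar f/p+x\qquad\text{and}\qquad\bar f/p\le1+\sqrt{2x}+x.
\]
Since $\lambda/(1-e^{-\lambda})\le1+\lambda$, we obtain $M_f\le(1+\lambda)\alpha(1+\sqrt{2x}+x)+(1+1/\lambda)x$. The choice $\lambda=\min\{1,\sqrt{x/\alpha}\}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inf}]
Let $h(z;B)=f(x)\eta(z;B)$, $k=n-m$ and $\Xi=\E_Zh(Z;B)-k^{-1}\sum_{i\notin B}h(Z_i;B)$. The difference to be bounded is $\E[\Xi\mid D]$. Hoeffding's lemma, applied given $B$, shows that $\E e^{\lambda\Xi}\le\exp(\lambda^2\|f\|_\infty^2/(2k))$ for all real $\lambda$. By Jensen's inequality the same bound holds for $\E[\Xi\mid D]$, and a Chernoff bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Here $c$ and $C$ depend only on $\alpha$, $\gamma$ and the noise distribution, and we may assume that $N=n+2$ is large. The program \eqref{eq:lp} is unchanged by invertible affine maps of $X$ and by subtracting a member of $\F$ from the score. We may thus take the score vector to be the noise vector $e\in\R^N$, and the design to be an independent standard Gaussian matrix $G\in\R^{N\times p}$. The program maximizes $\langle e,x\rangle$ over $\mathcal K\cap\ker G^\top$, where
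\[
\mathcal K=\Big\{x\in[-\alpha,1-\alpha]^N:\sum_ix_i=0\Big\}.
\]
Let $\eta$ be its solution, and let $\eta'$ be the solution under the further constraint $x_N=0$. Apply Lemma~\ref{lem:second} with $h(z;A)=\eta(z;A)$, for which $\Lambda_t=0$. By the Cauchy--Schwarz inequality and exchangeability,
\begin{equation}\label{eq:stab}
\E(M_1-\alpha)^2\le\frac{\E\|\eta-\eta'\|^2+1}{n+1}.
\end{equation}

\paragraph{Step 1: Gaussian comparison.}
Let $g\in\R^N$ and $g'\in\R^p$ be independent standard Gaussian vectors. For a nonempty compact set $\mathcal T\subseteq\mathcal K$, define
\[
\Psi=\min_{x\in\mathcal T}\|G^\top x\|,\qquad\psi=\min_{x\in\mathcal T}\big(\|g'\|\|x\|-\langle g,x\rangle\big)_+,\qquad\omega(\mathcal T)=\E\max_{x\in\mathcal T}\big(\langle g,x\rangle-\sqrt p\,\|x\|\big).
\]
The Gaussian min-max theorem \citep[Theorem 3]{TOH2015}, applied with the inner maximum over the unit ball, states that $\PP(\Psi<u)\le2\PP(\psi\le u)$ for all $u$. If $\mathcal T$ is convex, it also gives $\PP(\Psi>u)\le2\PP(\psi\ge u)$. Since $\|x\|\le\sqrt N$ on $\mathcal K$, Gaussian concentration yields the following for $t=C_0\sqrt{N\log N}$ with $C_0$ large. Each statement holds with probability at least $1-C/N$.
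\begin{enumerate}
\item[(i)] If $\omega(\mathcal T)\le-t$, then $\mathcal T$ misses $\ker G^\top$.
\item[(ii)] If $\omega(\mathcal T)\ge t$ and $\mathcal T$ is convex, then $\mathcal T$ meets $\ker G^\top$.
\end{enumerate}

\paragraph{Step 2: The critical level.}
Let $x^*$ maximize $\langle e,x\rangle$ over $\mathcal K$, with value $v^*$. Assigning $\pm\alpha$ within pairs shows that $v^*\ge\alpha\sum_i|e_{2i}-e_{2i-1}|$. Fix a small constant $\delta>0$. By the Chebyshev and Dvoretzky--Kiefer--Wolfowitz inequalities, with probability $1-O(1/N)$,
\[
\|e\|\le C\sqrt N,\qquad cN\le v^*\le CN,\qquad\sup_b\#\{i:|e_i-b|\le\delta\}\le C\delta N,
\]
where these constants do not depend on $\delta$. Condition on such an $e$. For $v\in[0,v^*]$, let $\mathcal K_v=\{x\in\mathcal K:\langle e,x\rangle=v\}$ and $\omega(v)=\omega(\mathcal K_v)$. This function is concave, and $|\omega(v)|\le N$.

We claim that $\omega(0)\ge cN$. Choose $R$ so that $\tilde g_i=g_i\ind{|g_i|\le R}$ has variance at least $1-\gamma/2$. Let $\Pi$ project onto the span of $e$ and the constant vector. Since $\E\|\Pi\tilde g\|^2\le2$, with probability at least $1/2$ we have
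\[
\|\Pi\tilde g\|\le4,\qquad\|\tilde g\|^2\ge(1-3\gamma/4)N,\qquad\|g\|\le2\sqrt N.
\]
On this event $x=\alpha(\tilde g-\Pi\tilde g)/(R+4)$ lies in $\mathcal K_0$, and
\[
\langle g,x\rangle-\sqrt p\,\|x\|\ge\frac\alpha{R+4}\big(\|\tilde g\|^2-\sqrt p\,\|\tilde g\|-4\|g\|\big)\ge cN.
\]
Off this event we can take $x=0$. This proves the claim.

Next let $v=v^*-\delta^2N$, and let $b$ be a Lagrange multiplier for the constraint $\sum_ix_i=0$ at $x^*$. Every $x\in\mathcal K_v$ satisfies $\sum_i|e_i-b||x_i-x_i^*|=\delta^2N$. Splitting the indices according to whether $|e_i-b|\le\delta$ gives $\|x-x^*\|^2\le\|x-x^*\|_1\le C\delta N$. Also $\|x\|\ge v/\|e\|\ge c\sqrt N$. Hence $\omega(v)\le(C\sqrt\delta-c)N$, and we fix $\delta$ so that this is negative.

By concavity, $\omega$ has a zero $v_0\in[cN,v^*-cN]$, and
\begin{equation}\label{eq:slope}
c(v_0-v)\le\omega(v)\le C(v_0-v)\ \text{ for }v\le v_0,\qquad\omega(v)\le-c(v-v_0)\ \text{ for }v\ge v_0.
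\end{equation}

\paragraph{Step 3: Both solutions are near this level.}
By \eqref{eq:slope} and (i), the slice $\mathcal K_{v_0+Ct}$ misses $\ker G^\top$. Feasible vectors can be scaled down, so $\langle e,\eta\rangle\le v_0+Ct$.

For a lower bound, consider the linear map that sets $x_N$ to zero, adds the old value of $x_N/(N-1)$ to each other coordinate, and divides by $1+1/(\alpha(N-1))$. It sends $\mathcal K$ into $\mathcal K\cap\{x_N=0\}$ and moves each point by at most $C$. For $C_1$ large, the image $\mathcal T$ of $\mathcal K_{v_0-C_1t}$ is convex and has $\omega(\mathcal T)\ge cC_1t-C\sqrt N\ge t$. By (ii) it meets $\ker G^\top$, so $\langle e,\eta'\rangle\ge v:=v_0-Ct$.

Scaling $\eta$ and $\eta'$ down to level $v$ therefore moves each by at most $Ct/\sqrt N$ and places both in $\Omega=\mathcal K_v\cap\ker G^\top$.

\paragraph{Step 4: The set $\Omega$ is small.}
On $\mathcal K_v$, the Hessian of $\|x\|$ in directions orthogonal to $e$ is at least $(v/\|e\|)^2/\|x\|^3\ge c/\sqrt N$. So $x\mapsto\langle g,x\rangle-\sqrt p\,\|x\|$ is strongly concave there. If $x_g$ is its maximizer and $V_g$ its maximum, then
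\[
\langle g,x\rangle-\sqrt p\,\|x\|\le V_g-c\big(\|x\|-\|x_g\|\big)^2\qquad(x\in\mathcal K_v).
\]
Let $\rho=\E\|x_g\|$ and $\mathcal T_\pm=\{x\in\mathcal K_v:\pm(\|x\|-\rho)\ge r\}$. When these sets are nonempty, Jensen's inequality and \eqref{eq:slope} give
\[
\omega(\mathcal T_\pm)\le\omega(v)-c\,\E\big(r\pm(\rho-\|x_g\|)\big)_+^2\le Ct-cr^2.
\]
For $r=C\sqrt t$, both sets miss $\ker G^\top$ by (i). Thus every point of the convex set $\Omega$ has norm within $r$ of $\rho\le\sqrt N$. For $x,x'\in\Omega$, it follows that
\[
\|x-x'\|^2=2\|x\|^2+2\|x'\|^2-4\Big\|\frac{x+x'}2\Big\|^2\le C\sqrt N\,r.
\]
Hence $\|\eta-\eta'\|^2\le CN(\log N/N)^{1/4}$ with probability at least $1-C/N$. Since $\|\eta-\eta'\|^2\le N$ always, the theorem follows from \eqref{eq:stab}. \qed

\end{document}
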